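# Approximation by Sums of Low-Dimensional Epi-Splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which lower semicontinuous functions on $\mathbb R^n$ can be approximated in the Attouch-Wets distance by sums $g_1(A_1x)+\dots+g_m(A_mx)$ with fixed matrices $A_j$. All of them can, if and only if the row spaces of the matrices span $\mathbb R^n$ and cannot be divided into two groups with complementary spans. In particular, $n+1$ univariate epi-splines in fixed directions suffice, as does a chain of bivariate ones. Under this condition, we determine the order of the worst-case error in the truncated epigraphical distance. If the approximation must remain valid when the arguments $A_jx$ are relaxed by a tolerance $h$, the order is exactly $h^{1/\kappa}$, where $\kappa$ is an explicit min-max ratio of dimensions. The same order is exact for epi-splines on uniform grids of mesh $h$ when the matrices are all rational or all single rows. An example shows that irrational matrices can give a strictly better order on such grids.

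**Keywords:** epi-convergence, Attouch-Wets distance, epi-splines, partial separability, ridge functions, rate of convergence.

## 1 Introduction

An extended real-valued lower semicontinuous (lsc) function encodes a minimization problem, and the Attouch-Wets (aw) distance [1] measures how far apart two such problems are. Royset [14] shows that this distance controls optimal values and near-optimal solutions. He also shows that piecewise constant functions, called epi-splines, approximate every lsc function with a truncated error no larger than the meshsize. On $\mathbb R^n$, these epi-splines depend on all $n$ variables jointly. Optimization models, in contrast, often have the form
$$g_1(A_1x)+\dots+g_m(A_mx),\tag{1}$$
where each term involves only a few variables or linear forms [6]. We fix the matrices and ask which problems are limits of such models, and how finely the terms must be resolved.

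Under pointwise or uniform convergence, few functions are limits. If each $A_j$ has a nonzero kernel vector, then the product of the difference operators along these vectors annihilates every real-valued sum (1), and hence every real-valued limit; see [8, 12] for the resulting theory. Kolmogorov's superposition theorem [10] escapes this obstruction by using nonlinear inner functions.

We show that linear inner functions are enough under the aw-distance. The sums (1) are dense exactly when the matrices satisfy a connectedness condition. For example, every lsc function of $n\ge3$ variables is an epi-limit of functions of each of the forms
$$g_1(x_1)+\dots+g_n(x_n)+g_{n+1}(x_1+\dots+x_n)\qquad\text{and}\qquad \sum_{j=1}^{n-1}g_j(x_j,x_{j+1}).$$
Thus, every such problem is close to a separable program with one coupling constraint, and also to a dynamic program with a scalar state. When the row spaces span $\mathbb R^n$ but connectedness fails, the limits that avoid $-\infty$ are precisely the corresponding block-separable functions.

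Our main result gives the resolution that this requires. To every connected family of matrices we assign a number $\kappa\in[1,n]$, the *cut ratio*. Suppose that the sum must approximate a given function both when its arguments are exact and when they are relaxed by a tolerance $h$. Then the worst-case truncated error has exact order $h^{1/\kappa}$. The same holds for sums of epi-splines on uniform grids of mesh $h$, provided that the matrices are all rational or all single rows. The cut ratio is $n$ for univariate terms. For bivariate terms on the edges of a graph, it is $n-1$ for a star, $\lceil n/2\rceil$ for a path, and $n/2$ for every 2-connected graph. A star and a path have the same treewidth and the same number of grid coefficients, so neither quantity determines the rate.

The closest approximation results are the density theorems and meshsize bounds for full-dimensional epi-splines in [14, 17], and the density of differences of max-affine functions in [15]. The calculus in [16] bounds distances between sums under regularity assumptions. Our results exploit the discontinuity of addition in the absence of such assumptions. It is known that problems of small treewidth can encode hard problems, and that their tractability depends on a feasibility tolerance [2, 4]. To our knowledge, neither the density criterion nor the rates have appeared before.

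The proofs borrow several ideas. Storing many coordinates in the fine digits of one number goes back at least to [10]. Our random construction is a form of Slepian-Wolf binning [18], with rates allocated by submodular separation as in [7]. The lower bound combines a cut-and-paste argument of the kind used in communication complexity [11] with sign counting [19] and test functions similar to those of [15].

The rates concern the truncated distance, as does [14, Theorem 5.9], and their constants depend on the matrices and the truncation radius. They do not remove the curse of dimensionality, since our construction uses on the order of $\varepsilon^{-n}$ pieces for accuracy $\varepsilon$. For irrational matrices, we do not determine the order on uniform grids in all cases.

Section 2 fixes the terminology. Section 3 constructs the approximations, Section 4 treats density and closure, and Section 5 proves the matching lower bounds. The probabilistic part of the construction is in the appendix.

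## 2 Background

Every space $\mathbb R^k$ carries the sup-norm $|\cdot|$. We write $\|\cdot\|$ for the Euclidean norm and $\#$ for cardinality. Let $\mathbb B(x,r)$ be the closed sup-norm ball, $\mathbb B_\rho:=\mathbb B(0,\rho)$, and $\mathbb S_\rho:=\mathbb B_\rho\times[-\rho,\rho]$. The set $\text{lsc-fcns}(\mathbb R^n)$ consists of the lsc functions $f:\mathbb R^n\to[-\infty,\infty]$ with $f\not\equiv\infty$. We put $\operatorname{lev}_\beta f:=\{x:f(x)\le\beta\}$.

The excess of one set over another is $e(U,U'):=\sup_{x\in U}\operatorname{dist}(x,U')$, with $e(\emptyset,U')=0$. The truncated distance and the aw-distance are
$$\hat d_\rho(f,g):=\max\big\{e(\operatorname{epi}f\cap\mathbb S_\rho,\operatorname{epi}g),\ e(\operatorname{epi}g\cap\mathbb S_\rho,\operatorname{epi}f)\big\},$$
$$d(f,g):=\int_0^\infty\sup_{\mathbb S_\rho}\big|\operatorname{dist}(\cdot,\operatorname{epi}f)-\operatorname{dist}(\cdot,\operatorname{epi}g)\big|\,e^{-\rho}\,d\rho .$$
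In $\text{lsc-fcns}(\mathbb R^n)$, convergence in $d$, convergence in $\hat d_\rho$ for every $\rho$, and epi-convergence are equivalent; see [13, Theorem 7.58] and [14, Proposition 3.1].

**2.1 Definition** (grid epi-splines) *A grid epi-spline of mesh $h>0$ on $\mathbb R^k$ is a function*
$$s(y)=\min\{a_Q:y\in Q\},$$
*where $Q$ ranges over the cubes $h(p+[0,1]^k)$, $p\in\mathbb Z^k$, and the real coefficients $a_Q$ are all equal with finitely many exceptions.*

This is an epi-spline in the sense of [14]. Its partition consists of the interiors of the exceptional cubes and the complement of the union of those cubes.

**2.2 Definition** (structures and sums) *A structure is a family of $m\ge2$ real matrices $A_j\in\mathbb R^{n_j\times n}$ of full row rank $n_j\ge1$, indexed by $[m]:=\{1,\dots,m\}$. A tuple $g=(g_1,\dots,g_m)$ is admissible if each $g_j:\mathbb R^{n_j}\to(-\infty,\infty]$ is lsc. For $t\ge0$, its sum with tolerance $t$ is*
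$$\Sigma_tg(x):=\min\Big\{\sum_{j=1}^m g_j(y_j):\ |y_j-A_jx|\le t\text{ for all }j\Big\}.$$

Thus, $\Sigma_0g$ is (1), and $\Sigma_tg$ results from accepting near-feasibility in the coupling constraints $y_j=A_jx$.

For $I\subset[m]$, let $I^c:=[m]\setminus I$ and let $W_I$ be the span of the rows of the matrices $A_j$, $j\in I$. Set
$$r(I):=\dim W_I,\qquad \lambda(I):=\dim(W_I\cap W_{I^c}),\qquad \bar n:=\max_j n_j .$$

**2.3 Definition** (connectedness and cut ratio) *A structure is connected if $r([m])=n$ and $\lambda(I)\ge1$ for every nonempty $I\ne[m]$. Its cut ratio is then*
$$\kappa:=\min_{\ell\in[m]}\ \max_{\emptyset\ne I\subset[m]\setminus\{\ell\}}\frac{r(I)}{\lambda(I)}.\tag{2}$$

Informally, the terms in $I$ see $r(I)$ coordinates and must report them to term $\ell$ through $\lambda(I)$ shared coordinates. For a connected structure,
$$r(I)+r(I^c)=n+\lambda(I).\tag{3}$$

**2.4 Proposition** (values of the cut ratio)

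(i) *Every connected structure has $n/\bar n\le\kappa\le n$. In particular, $\kappa=n$ if all the matrices are single rows.*

(ii) *The linear forms $x_1,\dots,x_n,\ x_1+\dots+x_n$ form a connected structure.*

(iii) *For a connected simple graph on $\{1,\dots,n\}$, $n\ge3$, the maps $x\mapsto(x_a,x_b)$ indexed by its edges form a connected structure. Its cut ratio is $n/2$ if the graph is 2-connected, $n-1$ if it is a star, and $\lceil n/2\rceil$ if it is a path.*

**Proof.** The bound $\kappa\le n$ is clear. For $I=[m]\setminus\{\ell\}$ we have $\lambda(I)\le n_\ell$, so (3) gives $r(I)/\lambda(I)=1+(n-n_\ell)/\lambda(I)\ge n/n_\ell$. This proves (i). In (ii), any $n$ of the forms are independent, so $\lambda(I)=1$ for every nonempty proper $I$.

In (iii), $r(I)$ counts the vertices covered by $I$, and $\lambda(I)$ counts those covered by both $I$ and $I^c$. For nonempty proper $I$, the latter number is at least one. In a 2-connected graph it is at least two, and (i) then gives $\kappa=n/2$. In a star it equals one, and the largest $r(I)$ in (2) is $n-1$. For the edge $\ell=\{a,a+1\}$ of a path, both $r$ and $\lambda$ are additive over the parts of $I$ on the two sides of $\ell$. The maximum in (2) is therefore $\max\{a,n-a\}$. $\square$

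Below, $c$ and $C$ denote positive constants that depend only on the structure and on $\rho$. Their values may change between occurrences.

## 3 Construction of Approximations

A vernier scale illustrates the construction. Let $K$ be a positive integer, and let two univariate penalties restrict $x_1,x_2\in[0,1)$ to multiples of $1/K$ and $1/(K+1)$, respectively. The permitted points are $1/K$-dense in the square, and their sums $x_1+x_2$ are $1/(K(K+1))$-separated. A third univariate function, applied to $x_1+x_2$, can therefore assign an arbitrary value to each permitted point. The next lemma supplies such a set for every connected structure.

**3.1 Lemma** (decodable nets) *Suppose that the structure is connected, $\ell$ attains the minimum in (2), and $\rho>0$. There are $\gamma\ge1$ and $h_0>0$ such that, for every $h\in(0,h_0]$, we have $\varepsilon:=\gamma h^{1/\kappa}\le1$ and there is a set $Z\subset\mathbb B_{\rho+1}$, with $\#Z\le\lceil2\rho/\varepsilon\rceil^n$, satisfying the following:*

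(i) *$\operatorname{dist}(x,Z)\le\varepsilon$ for all $x\in\mathbb B_\rho$;*

(ii) *if $x\in\mathbb R^n$ and $z\in Z$ satisfy $|A_\ell x-A_\ell z|\le2h$ and $\operatorname{dist}(A_jx,A_jZ)\le2h$ for all $j\ne\ell$, then $|x-z|\le\varepsilon$.*

**Proof.** The proof is in the appendix. $\square$

**3.2 Theorem** (approximation by sums of epi-splines) *In the setting of Lemma 3.1, for every $h\in(0,h_0]$ and $f\in\text{lsc-fcns}(\mathbb R^n)$ there is a tuple $s$ of grid epi-splines of mesh $h$ such that, for all $t\in[0,h]$ and $\beta\in[-\rho,\rho]$,*
$$e(\operatorname{lev}_\beta f\cap\mathbb B_\rho,\ \operatorname{lev}_\beta\Sigma_ts)\le\varepsilon,\qquad e(\operatorname{lev}_\beta\Sigma_ts,\ \operatorname{lev}_\beta f)\le2\varepsilon.\tag{4}$$
*In particular, $\hat d_\rho(f,\Sigma_ts)\le2\gamma h^{1/\kappa}$. Only $s_\ell$ depends on $f$. Each $s_j$ has a partition that is independent of $f$ and has at most $\lceil2\rho/\varepsilon\rceil^n+1$ pieces.*

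**Proof.** For $z\in Z$, choose a grid cube $Q_j(z)$ containing $A_jz$ and set
$$\varphi(z):=\min\big\{\rho+1,\ \max\{-\rho,\ \inf\nolimits_{\mathbb B(z,\varepsilon)}f\}\big\}.$$
For $j\ne\ell$, let $s_j$ have coefficient $0$ on the cubes $Q_j(z)$ and $2\rho+1$ on all others. Let $s_\ell$ have coefficient $\min\{\varphi(z):Q_\ell(z)=Q\}$ on a cube $Q$, or $\rho+1$ if there is no such $z$. The last two assertions of the theorem are then clear.

Let $x\in\operatorname{lev}_\beta f\cap\mathbb B_\rho$, and take $z\in Z$ within $\varepsilon$ of $x$. Then $\Sigma_ts(z)\le\Sigma_0s(z)\le\varphi(z)\le\beta$, which proves the first inequality.

Next, let $\Sigma_ts(x)\le\beta$. There are cubes $Q_j$ meeting $\mathbb B(A_jx,t)$ whose coefficients add up to at most $\beta$. Since $s_\ell\ge-\rho$ and $\beta\le\rho$, the coefficients with $j\ne\ell$ vanish. Moreover, $Q_\ell=Q_\ell(z)$ for some $z$ with $\varphi(z)\le\beta$. Lemma 3.1(ii) applies and gives $|x-z|\le\varepsilon$. As $f$ attains its infimum on $\mathbb B(z,\varepsilon)$, that ball meets $\operatorname{lev}_\beta f$. This proves the second inequality. The bound on $\hat d_\rho$ follows by applying (4) at each height $\beta$. $\square$

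Since (4) does not shift the level, it gives solution estimates directly.

**3.3 Corollary** (solution estimates) *In Theorem 3.2, suppose also that $\operatorname{lev}_\rho f\subset\mathbb B_\rho$ and $-\rho\le\inf f<\rho$. Then $\inf\Sigma_ts=\inf f$. For every $\eta\in[0,\rho-\inf f]$, the sets of $\eta$-minimizers of $f$ and of $\Sigma_ts$ are within Hausdorff distance $2\varepsilon$.*

**Proof.** Both functions are bounded below by $-\rho$. By (4), their level sets at any $\beta\in[-\rho,\rho]$ are either both empty or both nonempty. Hence the infima agree, and we can apply (4) with $\beta=\inf f+\eta$. $\square$

## 4 Density and Closure

**4.1 Theorem** (density of sums) *For a connected structure, the sums $\Sigma_0s$ of grid epi-splines are dense in $(\text{lsc-fcns}(\mathbb R^n),d)$. So are the sums $\Sigma_0p$ of polynomials.*

**Proof.** Since $\hat d_\rho$ is nondecreasing in $\rho$, it suffices to approximate $f$ arbitrarily well in $\hat d_\rho$ for each $\rho>0$. Theorem 3.2 does so with epi-splines $s_j$ of oscillation at most $2\rho+1$.

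The continuous function
$$y\mapsto\inf_{y'}\big\{s_j(y')+(2\rho+1)|y-y'|/h\big\}$$
lies between $\min_{\mathbb B(y,h)}s_j$ and $s_j(y)$. By the Weierstrass theorem, some polynomial $p_j$ exceeds it by an amount in $[0,h]$ throughout $A_j\mathbb B_{\rho+1}$. Thus, $\Sigma_hs\le\Sigma_0p\le\Sigma_0s+mh$ on $\mathbb B_{\rho+1}$. Now (4) gives $\hat d_\rho(f,\Sigma_0p)\le2\varepsilon+mh$. $\square$

Consider next any structure with $r([m])=n$. Partition $[m]$ into as many nonempty sets $I_1,\dots,I_q$ as possible subject to $\mathbb R^n=W_{I_1}\oplus\dots\oplus W_{I_q}$. After a linear change of variables, we can write $x=(x^1,\dots,x^q)$, where $A_jx$ depends only on the block $x^i$ for $j\in I_i$. By maximality, the matrices of each block either form a connected structure or consist of one invertible matrix.

**4.2 Theorem** (closure of sums) *Suppose that $r([m])=n$ and that $f\in\text{lsc-fcns}(\mathbb R^n)$ never equals $-\infty$. Then $f$ is an epi-limit of sums $\Sigma_0g^\nu$ of admissible tuples if and only if $f(x)=\sum_{i=1}^qf_i(x^i)$ for some lsc functions $f_i>-\infty$.*

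**Proof.** We use the following observation. If $G_i^\nu$ epi-converges to $f_i>-\infty$ for each $i$, then $\sum_iG_i^\nu(x^i)$ epi-converges to $\sum_if_i(x^i)$. Indeed, the lower-limit inequalities can be added, and recovery sequences can be chosen block by block. Sufficiency follows from this observation and Theorem 4.1; a block with one invertible matrix needs no approximation.

Conversely, suppose that $\Sigma_0g^\nu(x)=\sum_iG_i^\nu(x^i)$ epi-converges to $f$. Choose $\bar x$ with $f(\bar x)$ finite, and $x_\nu\to\bar x$ with $\Sigma_0g^\nu(x_\nu)\to f(\bar x)$. After adding constants with zero sum, we may assume for large $\nu$ that $G_i^\nu(x_\nu^i)=\Sigma_0g^\nu(x_\nu)/q$. Along a subsequence, each $G_i^\nu$ epi-converges to some $f_i$ [13, Theorem 7.6].

If $f_i(u)=-\infty$, replace the $i$th block of $x_\nu$ by a recovery sequence for $u$. The sums then tend to $-\infty$ along a convergent sequence, which contradicts $f>-\infty$. Hence all $f_i>-\infty$, and the observation identifies $f$. $\square$

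**4.3 Corollary** (criterion for density) *Every function in $\text{lsc-fcns}(\mathbb R^n)$ is an epi-limit of sums $\Sigma_0g^\nu$ of admissible tuples if and only if the structure is connected. For $n\ge2$, the least number of fixed linear forms with this property is $n+1$.*

**Proof.** Sufficiency is Theorem 4.1. If $r([m])<n$, all sums and their epi-limits are invariant under a fixed nonzero translation. If $r([m])=n$ and the structure is not connected, then $q\ge2$. In that case, Theorem 4.2 excludes the product of two coordinates from different blocks. Finally, at most $n$ linear forms either fail to span or are independent, while $n+1$ suffice by Proposition 2.4(ii). $\square$

## 5 Rates of Convergence

We consider two worst-case errors:
$$E^{\rm tol}_\rho(h):=\sup_f\ \inf_g\ \max\{\hat d_\rho(f,\Sigma_0g),\ \hat d_\rho(f,\Sigma_hg)\},\qquad E^{\rm grid}_\rho(h):=\sup_f\ \inf_s\ \hat d_\rho(f,\Sigma_0s).$$
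Here $f$ ranges over $\text{lsc-fcns}(\mathbb R^n)$, $g$ over all admissible tuples, and $s$ over the tuples of grid epi-splines of mesh $h$. The terms may take arbitrarily large values of either sign, so the lower bounds cannot rely on rounding those values. We count sign patterns instead.

**5.1 Lemma** (counting) *Let $G,Y_1,\dots,Y_m$ and $V\subset3\varepsilon\mathbb Z$ be nonempty finite sets, where $\varepsilon>0$. Let $T_z\subset Y:=\prod_jY_j$ for $z\in G$. Suppose that for every $v\in V^G$ there are functions $a_j:Y_j\to(-\infty,\infty]$, finite at no more than $D$ points in total, such that*
$$\Big|\min_{y\in T_z}\sum_ja_j(y_j)-v_z\Big|\le\varepsilon\quad\text{for all }z\in G.$$
*Then*
$$(\#V)^{\#G}\le\Big[\Big(1+\sum_j\#Y_j\Big)\big(1+2\,\#V\,\#Y\big)\Big]^D.$$

**Proof.** We may take $D$ to be an integer. There are at most $(1+\sum_j\#Y_j)^D$ choices for the points with finite values. Fix one choice, and regard those values as a vector of dimension at most $D$.

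The number $v_z$ is the least $\beta\in V$ for which some $y\in T_z$ has $\sum_ja_j(y_j)\le\beta+\varepsilon$. Hence $v$ is determined by the signs of at most $H:=\#V\,\#Y$ affine functions of that vector. An arrangement of $H$ hyperplanes in $\mathbb R^D$ has at most $\sum_{i\le D}2^i\binom Hi\le(1+2H)^D$ faces. $\square$

The main step in the next proof shows that only a few values of each term are needed, however complicated the terms are.

**5.2 Theorem** (exact rate under a tolerance) *For every connected structure and $\rho>0$, and all sufficiently small $h>0$,*
$$c\,h^{1/\kappa}\le E_\rho^{\rm tol}(h)\le C\,h^{1/\kappa}.$$
*If the supremum is restricted to functions with Lipschitz modulus one, it is still at least $c\,h^{1/\kappa}/\log(1/h)$.*

**Proof.** The upper bound is Theorem 3.2. For the lower bound, let $\varepsilon:=\sigma h^{1/\kappa}$ with $\sigma\in[h,1]$, and suppose that $E^{\rm tol}_\rho(h)<\varepsilon$. We show that $\sigma\ge c$ when $h$ is small. No constant below depends on $\sigma$.

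*Test functions.* Set
$$G:=(2m+7)\varepsilon\mathbb Z^n\cap\mathbb B_{\rho/2},\qquad V:=3\varepsilon\mathbb Z\cap[0,\rho].$$
Then $\#G\ge c\varepsilon^{-n}$. The balls $\mathbb B(z,(m+2)\varepsilon)$, $z\in G$, lie in $\mathbb B_\rho$ and are at least $3\varepsilon$ apart. For $v\in V^G$, let $f_v$ equal $v_z$ on the ball around $z$ and $\infty$ outside these balls.

Any function $\psi$ with $\hat d_\rho(f_v,\psi)<\varepsilon$ satisfies, for each $z\in G$,
$$\psi\le v_z+\varepsilon\ \text{ somewhere in }\mathbb B(z,\varepsilon),\qquad \psi\ge v_z-\varepsilon\ \text{ on }\mathbb B(z,(m+1)\varepsilon).\tag{5}$$
The first assertion holds because $(z,v_z)\in\operatorname{epi}f_v\cap\mathbb S_\rho$. If the second failed at $x$, then $(x,\max\{\psi(x),-\rho\})$ would be a point of $\operatorname{epi}\psi\cap\mathbb S_\rho$ at distance at least $\varepsilon$ from $\operatorname{epi}f_v$.

Fix $v$, and choose an admissible $g$ for which both $\Sigma_0g$ and $\Sigma_hg$ satisfy (5).

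*Witnesses.* Choose $L$ with $|A_jx|\le L|x|$ for all $j$ and $x$, and put $\delta:=h/(2+mL)$. Let $Y_j$ be the set of points of $\delta\mathbb Z^{n_j}$ within $\delta$ of $A_j\mathbb B_\rho$. On $Y_j$, define $a_j(y_j):=\min_{\mathbb B(y_j,\delta)}g_j>-\infty$.

A *witness of order $k$* for $z\in G$ is a pair $(x,y)\in\mathbb R^n\times\prod_jY_j$ such that
$$|x-z|\le(k+1)\varepsilon,\qquad \max_j|y_j-A_jx|\le(1+kL)\delta,\qquad \sum_ja_j(y_j)\le v_z+\varepsilon.$$
By (5) for $\Sigma_0g$ and rounding, we can choose a witness of order zero for each $z$. We modify these witnesses in rounds $k=1,\dots,m$, each of which raises the order by one.

*Round $k$.* By (2), there is a nonempty $I\subset[m]\setminus\{k\}$ with $r(I)\ge\kappa\lambda(I)$. Since $W_I+W_{I^c}=\mathbb R^n$,
$$\mathbb R^n=(W_I\cap W_{I^c})\oplus W_I^\perp\oplus W_{I^c}^\perp .$$
Write $x=w+u+u'$ accordingly. All current witnesses have $x\in\mathbb B_\rho$. We can therefore sort them into classes within which $w$ varies by at most $\delta$ and $u$ by at most $\varepsilon$, using no more than
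$$Ch^{-\lambda(I)}\varepsilon^{r(I)-n}=C\varepsilon^{-n}\sigma^{r(I)}h^{r(I)/\kappa-\lambda(I)}\le C\sigma\varepsilon^{-n}\tag{6}$$
classes.

In each class, select a witness $(x^*,y^*)$ that minimizes $\sum_{j\notin I}a_j(y_j)$. Replace every $(x,y)$ in the class by
$$\tilde x:=w+u^*+u',\qquad \tilde y_j:=\begin{cases}y_j,&j\in I,\\ y_j^*,&j\notin I.\end{cases}$$
The sum of the values does not increase, and $|\tilde x-x|\le\varepsilon$. For $j\in I$ we have $A_j\tilde x=A_jx$. For $j\notin I$ we have $|A_j\tilde x-A_jx^*|=|A_j(w-w^*)|\le L\delta$. Thus, the new pairs are witnesses of order $k$.

Since $k\notin I$, the number of distinct entries $y_k$ is now bounded by (6). Later rounds only copy entries between witnesses, so this bound persists.

*Counting.* After round $m$, redefine $a_j$ as $\infty$ at every point of $Y_j$ that no witness uses. At most $D:=C\sigma\varepsilon^{-n}$ finite values remain. Set
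$$T_z:=\Big\{y\in\prod_jY_j:\ \max_j|y_j-A_jx|\le h-\delta\ \text{ for some }x\in\mathbb B(z,(m+1)\varepsilon)\Big\}.$$
This set does not depend on $v$, and it contains the $y$-part of the final witness for $z$. For any $y\in T_z$ and a corresponding $x$, we have $\mathbb B(y_j,\delta)\subset\mathbb B(A_jx,h)$. Hence (5) gives
$$\sum_ja_j(y_j)\ge\Sigma_hg(x)\ge v_z-\varepsilon.$$
Lemma 5.1 therefore applies. As $\#Y_j$ and $\#V$ are at most $h^{-C}$, while $\#G\ge c\varepsilon^{-n}$, it yields
$$\log\#V\le C\sigma\log(1/h).\tag{7}$$
On the other hand, $\#V\ge\rho/(3\varepsilon)\ge h^{-1/(2\kappa)}$ for small $h$. Hence $\sigma\ge c$, and taking $\sigma=c/2$ proves the lower bound.

For the last assertion, take $V=\{0,3\varepsilon\}$. The values prescribed on the balls then extend to a function on $\mathbb R^n$ with Lipschitz modulus one, which we use as $f_v$. The proof of (7) is unchanged and gives $\sigma\ge c/\log(1/h)$. $\square$

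For rational matrices, sums of grid epi-splines automatically withstand a tolerance proportional to the mesh. This transfers the lower bound to them.

**5.3 Theorem** (exact rate on uniform grids) *For every connected structure and $\rho>0$, and all sufficiently small $h>0$,*
$$c\,h^{\bar n/n}\le E_\rho^{\rm grid}(h)\le C\,h^{1/\kappa}.\tag{8}$$
*If all the matrices are rational, or if $\kappa=n/\bar n$, then $E_\rho^{\rm grid}(h)\ge c\,h^{1/\kappa}$. The second condition holds whenever all the matrices are single rows.*

**Proof.** The upper bound is Theorem 3.2. For the lower bound in (8), suppose that $E^{\rm grid}_\rho(h)<\varepsilon:=\sigma h^{\bar n/n}$ with $\sigma\in[h,1]$. Use the test functions from the previous proof, with $V=3\varepsilon\mathbb Z\cap[0,\rho]$.

Let $Y_j$ be the set of grid cubes meeting $A_j\mathbb B_\rho$, and let $a_j$ list the coefficients of the $j$th term of an approximation $s$ of $f_v$. Let $T_z$ consist of the tuples $(Q_j)$ for which some $x\in\mathbb B(z,\varepsilon)$ has $A_jx\in Q_j$ for all $j$. The minimum in Lemma 5.1 is then $\min_{\mathbb B(z,\varepsilon)}\Sigma_0s$. By (5), the lemma applies with $D\le Ch^{-\bar n}=C\sigma^n\varepsilon^{-n}$. As before, it forces $\sigma\ge c$. This proves (8) and settles the case $\kappa=n/\bar n$, which includes $\kappa=1$ by Proposition 2.4(i).

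Now suppose that the matrices are rational and $\kappa>1$. We claim that there is $b\in(0,1)$, depending only on the structure, such that for every tuple $s$ of mesh $h$ and every $x$,
$$\Sigma_0s(x')\le\Sigma_{bh}s(x)\quad\text{for some }x'\in\mathbb B(x,Ch).\tag{9}$$
By scaling, we may take $h=1$. Given grid cubes $Q_j=p_j+[0,1]^{n_j}$, consider the linear program
$$\min_{x',\,t\ge0}\ t\quad\text{subject to}\quad p_j-t\mathbf 1\le A_jx'\le p_j+(1+t)\mathbf 1\ \text{ for all }j.$$
Its feasible set contains no line because $r([m])=n$, so the minimum is attained at a vertex. By Cramer's rule, the optimal value lies in $q^{-1}\mathbb Z$ for a positive integer $q$ that depends only on the matrices.

Put $b:=1/(2q)$, and choose cubes meeting the balls $\mathbb B(A_jx,b)$ whose coefficients add up to $\Sigma_bs(x)$. For these cubes the optimal value is at most $b$, and hence is zero. An optimal $x'$ has $A_jx'\in Q_j$ and $|A_j(x'-x)|\le2$ for all $j$. This proves (9).

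For small $h$, (9) puts each point of $\operatorname{epi}\Sigma_{bh}s\cap\mathbb S_{\rho/2}$ within $Ch$ of $\operatorname{epi}\Sigma_0s\cap\mathbb S_\rho$. Also, $\operatorname{epi}\Sigma_0s\subset\operatorname{epi}\Sigma_{bh}s$. Therefore
$$E^{\rm tol}_{\rho/2}(bh)\le E^{\rm grid}_\rho(h)+Ch .$$
Since $\kappa>1$, Theorem 5.2 completes the proof. $\square$

The rationality assumption cannot simply be dropped. For $g_1(x_1,x_2)+g_2(x_3,x_2)$, the order on uniform grids is $h^{1/2}$. An irrational shear of the grids preserves the row spaces and the cut ratio, yet improves this order. A similar dependence on rationality is known for interference channels [3].

**5.4 Proposition** (an irrational shear) *Let $n=3$, $A_1x=(x_1,\ x_2+\sqrt2\,x_1)$, and $A_2x=(x_3,\ x_2+\sqrt2\,x_3)$. Then $\kappa=2$, but for every $\rho>0$ and all sufficiently small $h>0$,*
$$c\,h^{2/3}\le E_\rho^{\rm grid}(h)\le C\,h^{2/3}.$$

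**Proof.** The row spaces are those of a path on three vertices, so $\kappa=2$. The lower bound is (8).

For the upper bound, let $\varepsilon:=\gamma h^{2/3}$, with $\gamma$ to be fixed and $h$ small. Divide $[-\rho,\rho]$ into $K:=\lceil2\rho/\varepsilon\rceil$ equal closed intervals $U_0,\dots,U_{K-1}$. Consider the preimage of the grid square $h((i,p)+[0,1]^2)$ under either matrix. Its projection on the $x_2$-axis, which we call the *shadow* of the square, is
$$h\big[\,p-\sqrt2(i+1),\ p+1-\sqrt2\,i\,\big].$$
We say that the square lies *over* $U_a$ if $h[i,i+1]\subset U_a$. For each $a$, this holds for at least $\varepsilon/(4h)$ consecutive integers $i$.

Because $\sqrt2$ has bounded partial quotients, any $M$ consecutive multiples of it leave gaps of length at most $C/M$ modulo one. Consequently, for a suitable $\eta=Ch^2/\varepsilon$ and every $a$, each open interval of length $\eta$ contains both a left and a right endpoint of shadows of squares over $U_a$. Since $\eta K\le C\gamma^{-3}\varepsilon$, we can fix $\gamma$ so that $2\eta K\le\varepsilon$. For small $h$, we also have $2\eta\le h\le\varepsilon/4$.

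Cover $[-\rho,\rho]$ by consecutive closed intervals $P_1,\dots,P_q$ of length $2\eta$, where $q\ge K$, and put $a(k):=k\bmod K$. Make the following choices:

- For each $k$, choose a square $Q_k$ over $U_{a(k)}$ whose shadow starts in the open left half of $P_k$.
- For each $k$ and $b\in\{0,\dots,K-1\}$, choose a square $Q'_{k,b}$ over $U_b$ whose shadow ends in the open right half of $P_k$.

Within each family the squares are distinct. The shadows of $Q_k$ and $Q'_{k',b}$ are disjoint if $k>k'$, and both contain the midpoint of $P_k$ if $k=k'$.

Given $f$, let $\varphi(k,b)$ be its infimum over $U_{a(k)}\times(P_k+[-\varepsilon,\varepsilon])\times U_b$, truncated to $[-\rho,\rho+1]$. Put $\Gamma:=2\rho+1$. Give $s_1$ the coefficient $-\Gamma k$ on $Q_k$, and give $s_2$ the coefficient $\Gamma k+\varphi(k,b)$ on $Q'_{k,b}$. Set all other coefficients to $\Gamma(q+1)$. Two squares with intersecting shadows then have a coefficient sum greater than $\rho$, unless they are $Q_k$ and $Q'_{k,b}$ with the same $k$. In that case the sum is $\varphi(k,b)$.

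Let $\beta\in[-\rho,\rho]$. If $\Sigma_0s(x)\le\beta$, there are $k$ and $b$ with $x_1\in U_{a(k)}$, $x_3\in U_b$, $\operatorname{dist}(x_2,P_k)\le3h$, and $\varphi(k,b)\le\beta$. Thus, $\operatorname{dist}(x,\operatorname{lev}_\beta f)\le\varepsilon+2\eta+3h\le2\varepsilon$.

Conversely, let $x\in\operatorname{lev}_\beta f\cap\mathbb B_\rho$, with $x_1\in U_a$ and $x_3\in U_b$. Among $K$ consecutive intervals $P_k$ whose union contains $x_2$, one has $a(k)=a$. Its midpoint is within $\varepsilon$ of $x_2$, so $\varphi(k,b)\le\beta$. That midpoint lies in the shadows of $Q_k$ and $Q'_{k,b}$, and therefore gives a point of $\operatorname{lev}_\beta\Sigma_0s$ within $\varepsilon$ of $x$. Hence $\hat d_\rho(f,\Sigma_0s)\le2\varepsilon$. $\square$

Both ends of (8) can thus occur for the same row spaces. For general irrational matrices with $\kappa>n/\bar n$, we leave the exact order of $E^{\rm grid}_\rho$ open. Theorem 5.2 has no such restriction.

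## Appendix

We use two published results.

*Discrete separation* [5]. Let $F_-$ be a supermodular and $F_+$ a submodular real function on the subsets of a finite set. If $F_-\le F_+$ and both vanish at $\emptyset$, then there are real numbers $\alpha_j$ with $F_-(I)\le\sum_{j\in I}\alpha_j\le F_+(I)$ for all $I$.

*Khinchine's flatness theorem* (see [9]). For each $k$ there is $\omega\ge1$ with the following property. For every convex body $\mathcal K\subset\mathbb R^k$ without integer points, some $p\in\mathbb Z^k\setminus\{0\}$ satisfies $\max_{\mathcal K}\langle p,\cdot\rangle-\min_{\mathcal K}\langle p,\cdot\rangle\le\omega$.

**Proof of Lemma 3.1.** Throughout, $I$ denotes a subset of $[m]\setminus\{\ell\}$. The function $r$ is submodular, so $I\mapsto n-r(I^c)$ is supermodular. By (2) and (3),
$$n-r(I^c)=r(I)-\lambda(I)\le(1-1/\kappa)\,r(I).$$
Discrete separation provides numbers $\alpha_j\ge0$, $j\ne\ell$, whose sums $\alpha(I):=\sum_{j\in I}\alpha_j$ satisfy
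$$n-r(I^c)\le\alpha(I)\le(1-1/\kappa)\,r(I).\tag{10}$$

Let $\tau\in(0,1)$ and $\gamma\ge1$ be parameters to be fixed later. No constant below depends on them. Assume that $\varepsilon=\gamma h^{1/\kappa}\le1$, so that $h\le\varepsilon\le1$. Set
$$N:=n+1,\qquad \delta_j:=(\tau h^{\alpha_j})^{1/N}\le1 .$$
For $j\ne\ell$ and $i=1,\dots,N$, take independent standard Gaussian vectors $\xi_{ji}\in\mathbb R^{n_j}$. Define
$$\theta_{ji}(x):=\frac{\delta_j}{h}\langle\xi_{ji},A_jx\rangle,\qquad Z_0:=\{x\in\mathbb R^n:\operatorname{dist}(\theta_{ji}(x),\mathbb Z)\le\delta_j\text{ for all }j,i\}.$$

*Step 1: $Z_0$ is $\varepsilon/2$-dense with high probability.* Let $\Theta:\mathbb R^n\to\mathbb R^{N(m-1)}$ have the components $\theta_{ji}$. Suppose that $Z_0$ misses a closed Euclidean ball $B$ of radius $\varepsilon/2$. Then the convex body $\Theta B+\prod_j[-\delta_j,\delta_j]^N$ has no integer point. Its width in the direction $p=(p_j)_{j\ne\ell}$, $p_j\in\mathbb Z^N$, is at least $\varepsilon\|\Theta^\top p\|+\sum_j\delta_j\|p_j\|$. By the flatness theorem, some $p\ne0$ satisfies
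$$\|\Theta^\top p\|\le\omega/\varepsilon,\qquad u_j:=\delta_j\|p_j\|\le\omega\ \text{ for all }j\ne\ell.\tag{11}$$
This condition does not involve the center of $B$.

Fix $p\ne0$ with all $u_j\le\omega$, and let $I:=\{j:p_j\ne0\}$. The vector $\Theta^\top p$ is a centered Gaussian vector in $W_I$ with covariance $h^{-2}\sum_{j\in I}u_j^2A_j^\top A_j$. On $W_I$, this matrix is at least $c\,h^{-2}\min_{j\in I}u_j^2$ times the identity. Bounding the density gives
$$\mathbb P\big(\|\Theta^\top p\|\le\omega/\varepsilon\big)\le C\Big(\frac{h}{\varepsilon\min_{j\in I}u_j}\Big)^{r(I)}\le C\Big(\frac h\varepsilon\Big)^{r(I)}\prod_{j\in I}u_j^{-n}.$$
Since $N=n+1$,
$$\sum_{p_j\in\mathbb Z^N,\ 0<\|p_j\|\le\omega/\delta_j}(\delta_j\|p_j\|)^{-n}\le C\delta_j^{-N}.$$
By the upper bound in (10), the probability that (11) holds for some $p\ne0$ is therefore at most
$$C\sum_{I\ne\emptyset}\gamma^{-r(I)}\tau^{-\#I}h^{(1-1/\kappa)r(I)-\alpha(I)}\le C\gamma^{-1}\tau^{-m}.\tag{12}$$

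*Step 2: property (ii) holds with high probability.* Choose a constant $L$ such that, with probability at least $3/4$, all $\|\xi_{ji}\|\le L$. Suppose that this event occurs and that (ii) fails for some set $Z\subset Z_0\cap\mathbb B_{\rho+1}$ and points $x$ and $z$. All the vectors $A_jx$ are then bounded, so $|x|\le C$.

For $j\ne\ell$, choose $z_j\in Z$ with $|A_jx-A_jz_j|\le3h$. Choose also $v\in h\mathbb Z^n$ within $h/2$ of $x-z$. Then $\theta_{ji}(v)$ differs from $\theta_{ji}(z_j)-\theta_{ji}(z)$ by at most $C\delta_j$. Hence, for a constant $C_1$,
$$\varepsilon/2\le|v|\le C_1,\qquad |A_\ell v|\le C_1h,\tag{13}$$
$$\operatorname{dist}(\theta_{ji}(v),\mathbb Z)\le C_1\delta_j\quad\text{for all }j,i.\tag{14}$$
We bound the unconditional probability that such a $v\in h\mathbb Z^n$ exists.

Fix $v$ satisfying (13), and put $b_j:=(1+\|A_jv\|/h)^{-1}$ for $j\in[m]$. A normal variable with standard deviation $\varsigma>0$ has density at most $C(1+1/\varsigma)$ modulo one. The standard deviation of $\theta_{ji}(v)$ is $\delta_j\|A_jv\|/h$, so each condition in (14) holds with probability at most $C(\delta_j+b_j)$. This bound is also valid when $A_jv=0$. By independence, (14) has probability at most
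$$C\prod_{j\ne\ell}(\delta_j^N+b_j^N)=C\sum_I\tau^{\#I}h^{\alpha(I)}\prod_{j\in I^c\setminus\{\ell\}}b_j^N.\tag{15}$$

Let $\Pi$ be the orthogonal projection onto $W_{I^c}$. We have $b_\ell\ge c$ by (13), and $\|\Pi v\|\le C\max_{j\in I^c}\|A_jv\|$. The last product in (15) is thus at most $C(1+\|\Pi v\|/h)^{-N}$. As $N>r(I^c)$, comparison with an integral gives
$$\sum_{v\in h\mathbb Z^n,\ |v|\le C_1}(1+\|\Pi v\|/h)^{-N}\le Ch^{r(I^c)-n}.$$
By the lower bound in (10), each nonempty $I$ contributes at most $C\tau$ when (15) is summed over $v$. For $I=\emptyset$, the projection is the identity, and the restriction $|v|\ge\varepsilon/2$ bounds the contribution by $Ch/\varepsilon\le C/\gamma$. The probability that some $v$ satisfies (13) and (14) is therefore at most
$$C\tau+C/\gamma.\tag{16}$$

*Step 3: choice of $Z$.* Choose first $\tau$ small and then $\gamma$ large, so that (12) and (16) add up to less than $1/2$. Put $h_0:=\gamma^{-\kappa}$. For $h\le h_0$, there is then a realization in which $Z_0$ is $\varepsilon/2$-dense and every subset of $Z_0\cap\mathbb B_{\rho+1}$ satisfies (ii).

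Cover $\mathbb B_\rho$ by $\lceil2\rho/\varepsilon\rceil^n$ sup-norm balls of radius $\varepsilon/2$ with centers in $\mathbb B_\rho$. Let $Z$ contain one point of $Z_0$ within $\varepsilon/2$ of each center. This set has all the stated properties. $\square$
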